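# Preconditioning the Lasso to learn sparse linear dynamical systems without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear dynamical system mixes quickly, the Lasso estimates its sparse transition matrix from one trajectory whose length $T$ is logarithmic in the dimension $d$ (Bento et al., 2010; Basu and Michailidis, 2015). These guarantees are lost once an eigenvalue reaches the unit circle. If the trajectory is first preconditioned in time, then an error bound holds for every matrix of bounded norm and degree $k$, subject to a condition that can be checked from the data (Theorem 1). Theorem 2 verifies this condition for marginally stable systems whose resolvent is bounded at a single, unknown point of the unit circle. The estimator runs in polynomial time and has entrywise error $O(\sqrt{\log d/T}+k^2\log d/T)$, where the first term is minimax optimal. Theorem 3 gives the same rate with no stability assumption for symmetric matrices and for matrices near the identity. Theorem 4 shows that removing the resolvent condition from Theorem 2 would solve sparse linear regression with an arbitrary Gaussian design.

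## 1 Introduction

Linear dynamical systems are the standard model for a network whose nodes influence one another over time. Several papers show that $\ell_1$ methods learn a sparse system in polynomial time from a trajectory of length logarithmic in $d$ (Bento et al., 2010; Loh and Wainwright, 2012; Basu and Michailidis, 2015; Fattahi et al., 2019). Their bounds require the system to mix, which excludes consensus dynamics, integrators and undamped oscillators. Least squares needs no mixing (Simchowitz et al., 2018), but it needs either $T\ge d$ or a search over $d^{\Omega(k)}$ supports. This paper obtains polynomial time and logarithmic length together, without mixing.

The theorems assume neither incoherence nor stationarity, and they allow any initial state. The bounds of Basu and Michailidis depend on the *largest* value of $\|(zI-A)^{-1}\|$ over the unit circle, which is infinite for a system with a unit root. Theorem 2 depends on the *smallest* value. Systems whose resolvent is large on the whole circle, such as long delay lines, are not covered. Theorem 4 identifies the obstacle.

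### 1.1 Preliminaries

We observe $x_0,\dots,x_T\in\mathbb R^d$, where $x_0$ is fixed and
$$x_t=Ax_{t-1}+w_t,\qquad w_t\sim N(0,I_d)\text{ independent}.\tag{1}$$
The goal is to estimate $A$. Let $X\in\mathbb R^{(T+1)\times d}$ have rows $x_0',\dots,x_T'$.

Write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $e_i$ for a standard basis vector. Throughout, $d\ge2$ and $0<\delta\le 1/2$. Running times count arithmetic operations.

**Definition 1.** Let $\mathcal A(k,a)$ be the set of matrices with $\|A\|\le a$ and at most $k$ nonzero entries in each row and each column. Put $\kappa=1+a$.

The vector $x=(x_1,\dots,x_T)$ has density proportional to $e^{-H(x)}$, where $H(x)=\frac12\sum_t\|x_t-Ax_{t-1}\|^2$. The Hessian $\Omega$ of $H$ satisfies $0\prec\Omega\preceq\kappa^2I$, whether or not $A$ is stable. Let
$$\xi=\nabla H(x)=\Omega(x-Ex)\sim N(0,\Omega).$$
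Differentiating $H$ and using $\mathrm{cov}(x)=\Omega^{-1}$ gives a classical identity.

**Lemma 1.** *For $1\le t\le T-1$,*
$$\xi_t=-Ax_{t-1}+(I+A'A)x_t-A'x_{t+1}.\tag{2}$$
*Moreover, $E(\xi_tx_u')$ equals $I$ if $u=t$ and equals $0$ otherwise.*

Let $\Xi\in\mathbb R^{(T+1)\times d}$ have rows $0,\xi_1',\dots,\xi_T'$.

## 2 Preconditioning the trajectory

The usual Lasso analysis needs columns of length $O(\sqrt T)$. A unit root can produce columns of length $T$, and then the error bound no longer decreases with $T$. Multiplying a regression on the left changes the geometry of the columns while preserving the coefficient vector and its sparsity (Jia and Rohe, 2012; Rohe, 2014). For a trajectory, left multiplication is filtering in time.

Filtering Equation (1) makes the errors correlated with the regressors, by an amount that depends on the unknown $A$. We therefore filter Equation (2), where Lemma 1 gives the correlation exactly.

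**Definition 2.** A *preconditioner* is a nonrandom matrix $F\in\mathbb R^{m\times(T-2)}$ with orthonormal rows. For $s=0,1,2,3$, form $F_s\in\mathbb R^{m\times(T+1)}$ by adding $s$ zero columns on the left of $F$ and $3-s$ on the right. Define
$$\hat V(F)=\max_{s,j}\frac{\|F_sXe_j\|^2}{m},\qquad c_h=\frac{\mathrm{tr}(F_0F_h')}{m},\qquad Q=\begin{pmatrix}1&c_1&c_2\\c_1&1&c_1\\c_2&c_1&1\end{pmatrix}.$$

For $b=1,2$, let $Z_b=[F_{b-1}X,\ F_bX,\ F_{b+1}X]\in\mathbb R^{m\times3d}$. Let $\theta_i\in\mathbb R^{3d}$ be the $i$th row of $[-A,\ I+A'A,\ -A']$. It has at most $(k+1)^2$ nonzero entries. The three entries that belong to node $j$ are
$$\theta_{ij}=\big(-A_{ij},\ (I+A'A)_{ij},\ -A_{ji}\big)'.$$
Thus $\theta_{ij}=\theta_{ji}^{\rm rev}$, where "rev" reverses the order of the entries. By Lemma 1,
$$Z_b\theta_i=F_b\Xi e_i\qquad\text{and}\qquad E\big[(F_sXe_j)'F_b\Xi e_i\big]=m\,c_{|s-b|}\,1\{i=j\}.\tag{3}$$

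Put $\hat\Sigma=(Z_1'Z_1+Z_2'Z_2)/(2m)$ and $\mu_i=(c_1e_i',\,e_i',\,c_1e_i')'$. Equation (3) says that $E\hat\Sigma\theta_i=\mu_i$, and $\mu_i$ is known. The preconditioned Lasso is
$$\hat\theta_i\in\arg\min_{\theta\in\mathbb R^{3d}}\ \tfrac12\theta'\hat\Sigma\theta-\mu_i'\theta+\lambda\|\theta\|_1,\tag{4}$$
with $\hat\theta_i=0$ if there is no minimizer. This is an $\ell_1$ penalized score matching loss (Hyvärinen, 2005; Liu and Luo, 2015), evaluated on filtered data.

### 2.1 Removing the shrinkage bias

Residual cross products remove the first order bias of (4), as they do in precision matrix estimation (Ren et al., 2015; Janková and van de Geer, 2015). Let
$$r_{ij}=\frac1m\Big((Z_2\hat\theta_i)'Z_1\hat\theta_j,\ \ (Z_1\hat\theta_i)'Z_1\hat\theta_j,\ \ (Z_1\hat\theta_i)'Z_2\hat\theta_j\Big)',$$
and define
$$\hat A_{ij}=\text{the first entry of }\ Q^{-1}r_{ij}-\hat\theta_{ij}-\hat\theta_{ji}^{\rm rev}.\tag{5}$$
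Computing $\hat A$ takes $d$ convex quadratic programs and $O(d^2)$ inner products.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $A\in\mathcal A(k,a)$, let $F$ be a preconditioner with $m\ge\gamma T$ rows, and fix $V\ge1$. Set $\ell=\log(25d^2/\delta)$ and $\lambda=6\kappa\sqrt{V\ell/m}$. If $m\ge C\kappa^2\gamma^{-12}Vk^2\ell$, then with probability at least $1-\delta$,*
$$\hat V(F)\le V\quad\Longrightarrow\quad\|\hat A-A\|_{\max}\le C\left(\frac{\kappa^3}{\gamma^4}\sqrt{\frac\ell m}+\frac{\kappa^4}{\gamma^8}\,\frac{Vk^2\ell}{m}\right).$$

The spectrum of $A$ plays no role in this statement, and $\hat V(F)$ is observed. One may therefore try several preconditioners and keep any that passes the test $\hat V(F)\le V$. The proofs of all four theorems are in the Appendix.

## 3 Learning marginally stable systems

Suppose that, for some $L\ge1$,
$$\min_{|z|=1}\|(zI-A)^{-1}\|\le L.\tag{6}$$
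In words, there is at least one frequency at which the system does not resonate. Condition (6) holds with $L=1$ if $A$ is symmetric, by taking $z=\sqrt{-1}$. It holds with $L=1$ if $A+A'\succeq0$, by taking $z=-1$. The second class contains lazy doubly stochastic averaging on any directed graph, and every Euler step $A=I+hM$ with $h\|M\|\le1$. Condition (6) also holds with constant $L$ for orthogonal matrices whose eigenvalues avoid an arc of constant length.

### 3.1 One frequency is enough

Identify a row $(\phi_0,\phi_1,\dots)$ with the polynomial $\phi(z)=\sum_t\phi_tz^t$. For a frequency $\omega$, let $q_\omega(z)=z^2-2z\cos\omega+1$, and let $J=\lfloor T/(400L^2)\rfloor$. The rows of $F^\omega$ are an orthonormal basis of the space of real polynomials that

1. have degree at most $T-3-2J$, and
2. vanish at every $(T+1)$th root of unity $z$ with $|q_\omega(z)|>1/(8L^2)$.

The algorithm sets $V=(75\kappa L^2)^2$ and tries $\lceil2\pi L\rceil$ equally spaced frequencies. It returns (5) for any $F^\omega$ with $\hat V(F^\omega)\le V$, using the $\lambda$ of Theorem 1 at level $\delta/(2\lceil2\pi L\rceil)$. It returns zero if no frequency passes.

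Measure the growth of the trajectory by $G=(\sum_{t=0}^TE\|x_t\|^2)^{1/2}$. The algorithm does not need to know $G$.

**Theorem 2.** *Let $A\in\mathcal A(k,a)$ satisfy (6). There is a number $K$, bounded by a universal polynomial in $\kappa$ and $L$, such that if*
$$T\ge K\big(k^2\log(d/\delta)+\log G\big),$$
*then the algorithm runs in time polynomial in $d$ and $T$, and with probability at least $1-\delta$,*
$$\|\hat A-A\|_{\max}\le K\left(\sqrt{\frac{\log(d/\delta)}T}+\frac{k^2\log(d/\delta)}T\right).\tag{7}$$

A marginally stable system satisfies $\|A^t\|\le D(1+t)^\nu$ for some $D\ge1$ and $\nu\ge0$. In that case
$$\log G=O\big(\log(dD(1+\|x_0\|))+(1+\nu)\log T\big).$$
So Jordan blocks, large transients and a large initial state add to the required length only through this logarithm. They do not enter (7).

If $\varepsilon$ denotes the right side of (7), thresholding $\hat A$ at $\varepsilon$ removes every zero entry of $A$. It retains, with the correct sign, every entry larger than $2\varepsilon$ in absolute value.

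The first term of (7) dominates once $T\ge k^4\log(d/\delta)$, and its order cannot be improved. To see this, take $x_0=0$ and $A^{(j)}=I/2+\varepsilon e_1e_j'$ for $j=2,\dots,d$, with $\varepsilon\le1/2$ and $d\ge3$. These matrices lie in $\mathcal A(2,1)$ and satisfy (6) with $L=1$. Under $A^{(j)}$, coordinate $j$ has variance at most $4/3$, so the Kullback–Leibler divergence from the system $I/2$ is at most $2\varepsilon^2T/3$. By Fano's inequality, a uniformly random $j$ is identified with probability at most $(2\varepsilon^2T/3+\log2)/\log(d-1)$.

### 3.2 Extending to explosive systems

A system mixes in $r$ steps if $\|A^r\|\le1/2$. The next definition replaces $z^r$ by any polynomial of the same size on the unit circle.

**Definition 3.** A real polynomial $q$ *filters* $A$ if $\max_{|z|=1}|q(z)|=1$ and $\|q(A)\|\le1/2$.

**Theorem 3.** *Let $A\in\mathcal A(k,a)$ be filtered by a known polynomial $q$ of degree $r\ge1$, and let $B\ge\max_{0\le t<r}\|A^t\|$. There is a number $K$, bounded by a universal polynomial in $\kappa$, $r$ and $B$, and a preconditioner computable in polynomial time from $(q,a,T)$, with the following property. If*
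$$T\ge K\big(k^2\log(d/\delta)+\log(1+\|x_0\|)\big),$$
*then the estimator of Theorem 1, run with $V=(78r^2B)^2$ at level $\delta/2$, satisfies (7) with probability at least $1-\delta$.*

One polynomial serves a whole class of systems. The polynomial $(z-1)/2$ filters every $A$ with $\|A-I\|\le1$, and then $K$ is a universal constant. The polynomial
$$q(z)=\Big(\frac{2z^2-a^2}{2+a^2}\Big)^{\lceil1+a^2/2\rceil}$$
filters every symmetric $A$ with $\|A\|\le a$, and then $K$ depends only on $a$.

In both classes the trajectory may grow exponentially. They include $A=1.1\,I$, for which least squares is inconsistent even when $d=2$ (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019).

## 4 Relating to sparse linear regression

Consider noiseless sparse regression with a correlated Gaussian design. One is given a positive definite $\Sigma\in\mathbb R^{p\times p}$ and independent pairs $(f,\beta'f)$ with $f\sim N(0,\Sigma)$. The unknown $\beta$ has $k$ nonzero real entries, with absolute values in $[\frac1{2\sqrt k},\frac1{\sqrt k}]$. Call an algorithm *efficient* if, for every $\Sigma$ and $\beta$, it runs in polynomial time and recovers $\beta$ with probability at least $0.8$ from $\mathrm{poly}(k,\log p,\log\mathrm{cond}(\Sigma))$ pairs.

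We know of no efficient algorithm. Sparse regression with arbitrary design is a long-standing open problem, and there is evidence that it is hard (Kelner et al., 2021; Gupte et al., 2024; Chandrasekaran et al., 2025).

**Theorem 4.** *Suppose that a polynomial time algorithm achieves $\|\hat A-A\|_{\max}\le\varepsilon$ with probability at least $0.9$, for every nilpotent $A\in\mathcal A(k,1)$ and every $x_0$, whenever*
$$T\ge\mathrm{poly}\big(k,1/\varepsilon,\log d,\log(2+\|x_0\|)\big).$$
*Then there is an efficient algorithm for the regression problem above.*

If Theorem 2 held without Condition (6), it would supply such an algorithm.

## 5 Discussion

Several ingredients of the estimator have a history in time series. Regression on a band of frequencies appears in Engle (1974). Polynomials that nearly annihilate the transition matrix are used to estimate and predict marginally stable systems by Simchowitz et al. (2019) and Marsden and Hazan (2025), in settings without sparsity. The sparsity of Equation (2) is that of the inverse spectral density (Dahlhaus, 2000; Materassi and Salapaka, 2012). Doddi et al. (2022) estimate a penalized Wiener filter at one frequency, for stationary processes with decaying correlations. A system with a unit root has no stationary spectral density, but Lemma 1 remains exact on a finite trajectory.

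Two other lines of work avoid mixing in high dimensions. Mei and Shi (2024) analyze the Lasso with integrated regressors of a prescribed form, whose unit roots equal one. Shen et al. (2026) learn Gaussian graphical models from Glauber dynamics, which updates one coordinate at a time. Theorems 2 and 3 allow simultaneous updates, directed networks, and eigenvalues spread along the unit circle or outside it.

The proof of Theorem 1 uses the model only through the bound $\Omega\preceq\kappa^2I$ and the sparse, symmetric form of Equation (2). If the noise has an unknown diagonal covariance $\Lambda\succeq I$, the same bound therefore holds for estimating $\Lambda^{-1}A$, which has the signs of $A$.

Some questions remain. We do not know whether $k^2$ can be reduced to $k$, or whether sparse rows suffice without sparse columns. Theorem 4 uses a large initial state, so it leaves open the case of a contraction that starts at zero and violates (6).

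## Appendix

We use two consequences of Lemma 1 in Laurent and Massart (2000). If $y\sim N(0,\Lambda)$ in $\mathbb R^m$ and $\|\Lambda\|\le v$, then
$$P(\|y\|^2>4vm)\le e^{-m/2},\qquad P(\|y\|^2<\tfrac12\mathrm{tr}\,\Lambda)\le e^{-\mathrm{tr}\Lambda/(16v)}.\tag{8}$$

### Proof for Theorem 1

Three lemmas are needed. They are proved after the theorem. Put $\eta=\gamma^4/512$ and $\alpha=\eta/(32\kappa^2)$.

**Lemma 2.** *Let $g(x)=Mx+g_0$ be an affine map of $\mathbb R^{dT}$ with $\|M\|\le v$ and $\mathrm{rank}(M)\le m$. If $m\ge4\ell$, then*
$$P\Big(\|g(x)\|^2\le v^2m\ \text{ and }\ |\xi'g(x)-E\xi'g(x)|>3\kappa v\sqrt{m\ell}\Big)\le2e^{-\ell}.$$

**Lemma 3.** $Q\succeq\eta I$.

**Lemma 4.** *Let $\tau\ge2$ be an integer with $m\ge480\tau\ell/\eta^2$. With probability at least $1-e^{-\ell}$, every $u\in\mathbb R^{3d}$ satisfies*
$$u'\hat\Sigma u\ge\alpha\|u\|^2-\frac{\hat V(F)}{\tau-1}\|u\|_1^2.$$

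*Proof of the theorem.* Let $k_*=(k+1)^2$ and $\tau=\lceil32Vk_*/\alpha\rceil+1$. For $C$ large enough, the assumption on $m$ implies the conditions on $m$ in Lemmas 2 and 4.

*Step 1: concentration.* Fix $i$, $j$, $s$ and $b\in\{1,2\}$. Let $g(x)$ have the time series $F_b'F_sXe_j$ at node $i$ and zeros at the other nodes. This series vanishes at time $0$, so it defines an element of $\mathbb R^{dT}$. Then
$$\xi'g=(F_sXe_j)'F_b\Xi e_i,\qquad\|g\|=\|F_sXe_j\|,$$
and the linear part of $g$ has norm at most $1$ and rank at most $m$. Apply Lemma 2 with $v=\sqrt V$ to all $8d^2$ choices. Outside an event of probability $16d^2e^{-\ell}$, the inequality $\hat V(F)\le V$ implies
$$\Big|\tfrac1m(F_sXe_j)'F_b\Xi e_i-c_{|s-b|}1\{i=j\}\Big|\le\lambda/2\qquad\text{for all }i,j,s,b.\tag{9}$$

Index vectors in $\mathbb R^3$ by $h=-1,0,1$. The three entries of $r_{ij}$ use the pairs $(b,b')=(2,1),(1,1),(1,2)$, so that $h=b'-b$.

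By (8), $\|F_{b'}\Xi e_j\|^2\le4\kappa^2m$ for all $b'$ and $j$, outside an event of probability $2de^{-\ell}$. Now let $g(x)$ have the series $F_b'F_{b'}\Xi e_j$ at node $i$. Its linear part has norm at most $\kappa^2$ and rank at most $m$, so Lemma 2 applies with $v=2\kappa^2$. Equation (3) gives the mean of $\xi'g$. Outside a further event of probability $6d^2e^{-\ell}$,
$$\Big|\tfrac1m(Z_b\theta_i)'Z_{b'}\theta_j-(Q\theta_{ij})_h\Big|\le6\kappa^3\sqrt{\ell/m}\qquad\text{for all }i,j,h.\tag{10}$$

Together with the exceptional event of Lemma 4, these events have probability at most $25d^2e^{-\ell}=\delta$. Assume from now on that none occurs and that $\hat V(F)\le V$.

*Step 2: the Lasso error.* We use the cone argument of Bickel et al. (2009). By (3) and (9), $\|\hat\Sigma\theta_i-\mu_i\|_\infty\le\lambda/2$. Hence the objective in (4) at $\theta_i+\Delta$ exceeds its value at $\theta_i$ by at least
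$$\tfrac12\Delta'\hat\Sigma\Delta-\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\theta_i+\Delta\|_1-\|\theta_i\|_1\big).$$
This tends to infinity with $\|\Delta\|_1$, so a minimizer exists.

Let $\Delta_i=\hat\theta_i-\theta_i$, and let $S$ be the support of $\theta_i$. The last display is at most zero at $\Delta_i$, which gives
$$\Delta_i'\hat\Sigma\Delta_i+\lambda\|(\Delta_i)_{S^c}\|_1\le3\lambda\|(\Delta_i)_S\|_1\le3\lambda\sqrt{k_*}\|\Delta_i\|.$$
In particular $\|\Delta_i\|_1\le4\sqrt{k_*}\|\Delta_i\|$. Lemma 4 and the choice of $\tau$ then give $\Delta_i'\hat\Sigma\Delta_i\ge\frac\alpha2\|\Delta_i\|^2$. So $\|\Delta_i\|\le6\lambda\sqrt{k_*}/\alpha$, and
$$\|\Delta_i\|_1\le24\lambda k_*/\alpha,\qquad\Delta_i'\hat\Sigma\Delta_i\le18\lambda^2k_*/\alpha.\tag{11}$$

*Step 3: the correction.* Expand
$$(r_{ij})_h=\tfrac1m(Z_b\theta_i)'Z_{b'}\theta_j+\tfrac1m\Delta_i'Z_b'F_{b'}\Xi e_j+\tfrac1m\Delta_j'Z_{b'}'F_b\Xi e_i+\tfrac1m(Z_b\Delta_i)'Z_{b'}\Delta_j.$$
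The first term is controlled by (10). By (9), the second is within $\frac\lambda2\|\Delta_i\|_1$ of $(Q\Delta_{ij})_h$. Likewise, the third is within $\frac\lambda2\|\Delta_j\|_1$ of $(Q\Delta_{ji})_{-h}=(Q\Delta_{ji}^{\rm rev})_h$. By Cauchy–Schwarz and (11), the fourth is at most $36\lambda^2k_*/\alpha$ in absolute value. Therefore
$$r_{ij}=Q(\theta_{ij}+\Delta_{ij}+\Delta_{ji}^{\rm rev})+\epsilon_{ij},\qquad\|\epsilon_{ij}\|_\infty\le6\kappa^3\sqrt{\ell/m}+60\lambda^2k_*/\alpha.$$

Since $\hat\theta_{ij}+\hat\theta_{ji}^{\rm rev}=2\theta_{ij}+\Delta_{ij}+\Delta_{ji}^{\rm rev}$, the vector in (5) equals $-\theta_{ij}+Q^{-1}\epsilon_{ij}$. Lemma 3 gives $|\hat A_{ij}-A_{ij}|\le\sqrt3\|\epsilon_{ij}\|_\infty/\eta$. Substituting $\lambda$, $\alpha$ and $\eta$ finishes the proof. $\square$

*Proof of Lemma 2.* Since $E\xi=0$ and $E\xi x'=I$, we have $E\xi'g=\mathrm{tr}M$. Let $|t|\le1/(2v)$. Because $H$ is quadratic,
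$$H(x-tg)=H(x)-t\xi'g+\tfrac12t^2g'\Omega g.$$
The change of variables $y=x-tg(x)$ therefore gives
$$E\exp\big(t\xi'g-\tfrac12t^2g'\Omega g\big)=1/\det(I-tM).$$
Using $|\mathrm{tr}M^n|\le mv^n$,
$$-\log\det(I-tM)=\sum_{n\ge1}\frac{t^n\,\mathrm{tr}M^n}{n}\le t\,\mathrm{tr}M+t^2v^2m.$$
On the event $\|g\|^2\le v^2m$ we have $g'\Omega g\le\kappa^2v^2m$. Since $\kappa\ge1$, it follows that
$$E\big[e^{t(\xi'g-\mathrm{tr}M)}1\{\|g\|^2\le v^2m\}\big]\le e^{2t^2\kappa^2v^2m}.$$
Apply Markov's inequality with $t=\pm\sqrt{\ell/m}/(\kappa v)$. These values are allowed because $m\ge4\ell$. $\square$

*Proof of Lemma 3.* Let $\phi_1,\dots,\phi_m$ be the rows of $F$, viewed as polynomials, and put $\rho(z)=\frac1m\sum_n|\phi_n(z)|^2$. With respect to the uniform probability measure on the unit circle, $\rho$ integrates to $1$. By Bessel's inequality, $\rho\le T/m\le1/\gamma$.

For $u\in\mathbb R^3$, viewed as a polynomial of degree at most two, Parseval's identity gives $u'Qu=\int|u|^2\rho$. On the circle,
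$$|u(z)|=c\,|z-\zeta_1|\,|z-\zeta_2|\qquad\text{with }|\zeta_1|,|\zeta_2|\le1.$$
Here roots outside the disc are reflected into it, and missing roots are replaced by $0$. It follows that $\|u\|\le4c$.

For $t<1$, the part of the circle within distance $t$ of $\zeta_n$ has measure at most $\arcsin(t)/\pi\le t/2$. With $t=\gamma/2$, the two exceptional arcs carry at most half of the mass of $\rho$. Off these arcs, $|u|\ge c\gamma^2/4\ge\|u\|\gamma^2/16$. Hence $u'Qu\ge\gamma^4\|u\|^2/512$. $\square$

*Proof of Lemma 4.* Since $\mathrm{cov}(x)\succeq\kappa^{-2}I$, we may write $X=Y+W^\circ/\kappa$. Here $W$ is a $(T+1)\times d$ standard Gaussian matrix independent of $Y$, and $W^\circ$ is $W$ with its row for time $0$ set to zero. Let $Z(Y)$ and $Z(W)$ be built from $Y$ and $W$ as $Z_1$ is built from $X$. Condition on $Y$.

Fix a set $S$ of $\min(\tau,3d)$ columns. Let $\Pi$ project onto the orthogonal complement of the span of the first column of $F$ and the columns of $Z(Y)$ in $S$. For $u$ supported on $S$,
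$$\|Z_1u\|\ge\|\Pi Z_1u\|=\|\Pi Z(W)u\|/\kappa.$$

For a unit vector $u$, let $P_j$ be the combination of $F_0,F_1,F_2$ whose coefficients are the three entries of $u$ for node $j$. Then $Z(W)u$ is centered Gaussian with covariance $\Lambda=\sum_jP_jP_j'$. We have $\|\Lambda\|\le3$, and $\mathrm{tr}\,\Lambda\ge\eta m$ by Lemma 3. Thus
$$\mathrm{tr}(\Pi\Lambda\Pi)\ge\eta m-3(\tau+1)\ge\eta m/2.$$
By (8), with probability at least $1-2e^{-\eta m/96}$,
$$\sqrt{\eta m}/2\le\|\Pi Z(W)u\|\le\sqrt{12m}.$$

For each $S$, take a $(\sqrt\eta/16)$-net of the unit sphere with at most $(48/\sqrt\eta)^\tau$ points. The last display holds on all these nets except with probability
$$2\,(144d/\sqrt\eta)^\tau e^{-\eta m/96}\le2\exp(3\tau\ell/\eta-5\tau\ell/\eta)\le e^{-\ell}.$$
On the remaining event, the upper bounds show that $\Pi Z(W)$ restricted to $S$ has norm at most $4\sqrt m$. The lower bounds then give $\|\Pi Z(W)u\|\ge\sqrt{\eta m}/4$ on the whole sphere. Hence $u'\hat\Sigma u\ge\alpha\|u\|^2$ for every $u$ with at most $\tau$ nonzero entries.

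The passage to all $u$ is the transfer principle of Oliveira (2016). Given $u\ne0$, let $U$ be the average of $\tau$ independent vectors, each equal to $\|u\|_1\mathrm{sign}(u_n)e_n$ with probability $|u_n|/\|u\|_1$. The diagonal entries of $\hat\Sigma-\alpha I$ are at most $\hat V(F)$, so
$$0\le E\,U'(\hat\Sigma-\alpha I)U\le\Big(1-\frac1\tau\Big)u'(\hat\Sigma-\alpha I)u+\frac{\hat V(F)}{\tau}\|u\|_1^2.$$
Rearranging gives the lemma. $\square$

### Proof for Theorem 2

For a polynomial $\phi$ of degree at most $T$, write $\phi[x]=\sum_t\phi_tx_t$, and let $\|\phi\|$ be the Euclidean norm of its coefficients. For a random vector $y$, define
$$N(y)=\sup_{\|v\|=1}\big(E(v'y)^2\big)^{1/2}.$$
This is a norm, and $N(My)\le\|M\|N(y)$. The following lemma, proved after the theorem, is also used for Theorem 3.

**Lemma 5.** *(a) Let $q$ have degree $r$, and put $H_u=\sum_{n=u}^rq_nA^{n-u}$. If $\deg(q\phi)\le T$, then*
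$$(q\phi)[x]=q(A)\phi[x]+\zeta(\phi),\qquad\text{where}\quad N(\zeta(\phi))\le\|\phi\|\sum_{u=1}^r\|H_u\|.$$

*(b) Suppose that $N((z^s\phi)[x])\le v$ for $s=0,\dots,3$ and every unit $\phi$ in the row space of $F$. Then $\hat V(F)\le9v^2$ with probability at least $1-4de^{-m/2}$.*

*Proof of the theorem.* We first count the rows of $F^\omega$. On the arc within angle $1/(16L^2)$ of a root of $q_\omega$, we have $|q_\omega|\le1/(8L^2)$. This arc contains at least $(T+1)/(16\pi L^2)-1$ of the $(T+1)$th roots of unity. The roots at which the rows must vanish are closed under conjugation, so the number of real linear constraints is at most the number of these roots. Thus, for $T\ge1000L^2$,
$$m\ge\frac{T+1}{16\pi L^2}-2J-4\ge\frac T{100L^2}.$$

Apply Theorem 1 to each frequency, with $\gamma=1/(100L^2)$. For a suitable polynomial $K$, with probability at least $1-\delta/2$, every frequency that passes the test yields (7). It remains to show that one frequency passes.

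Some grid point on the circle is within distance $1/(2L)$ of the minimizer in (6). By the Neumann series, the resolvent there has norm at most $2L$. The same holds at the conjugate point because $A$ is real. Let $q=q_\omega$ for this frequency, so that $\|q(A)^{-1}\|\le4L^2$.

Let $\phi$ be $z^s$ times a unit element of the row space of $F^\omega$. For $j\le J$, the polynomial $q^j\phi$ has degree at most $T$. Parseval's identity over the $(T+1)$th roots of unity therefore gives
$$\|q^j\phi\|\le(8L^2)^{-j}.$$
Solving Lemma 5(a) for $\phi[x]$ and iterating,
$$\phi[x]=q(A)^{-J}(q^J\phi)[x]-\sum_{j=0}^{J-1}q(A)^{-j-1}\zeta(q^j\phi).$$
Here $\|H_1\|+\|H_2\|\le a+3\le3\kappa$. By Cauchy–Schwarz, $N((q^J\phi)[x])\le\|q^J\phi\|\,G$. Hence
$$N(\phi[x])\le2^{-J}G+12\kappa L^2\sum_{j\ge0}2^{-j}\le25\kappa L^2,$$
because the condition on $T$ ensures $2^J\ge G$. By Lemma 5(b), this frequency passes the test except with probability $4de^{-m/2}\le\delta/2$. $\square$

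*Proof of Lemma 5.* Equation (1) gives $x_{t+n}=A^nx_t+\sum_{u=1}^nA^{n-u}w_{t+u}$. Multiply by $q_n\phi_t$ and sum over $n$ and $t$. This yields the identity in (a) with
$$\zeta(\phi)=\sum_{u=1}^rH_u\sum_t\phi_tw_{t+u}.$$
Each inner sum is centered with covariance $\|\phi\|^2I$, which proves the bound.

In (b), each $F_sXe_j$ is Gaussian, with mean of norm at most $v$ and covariance of norm at most $v^2$. By (8), its norm is at most $v+2v\sqrt m\le3v\sqrt m$ except with probability $e^{-m/2}$. There are $4d$ pairs $(s,j)$. $\square$

### Proof for Theorem 3

*Proof.* Let $J=\lfloor T/(2r)\rfloor$ and $n=\lfloor J/(10\log(2\kappa))\rfloor$. By Bernstein's inequality for polynomials, $|q'|\le r$ on the unit circle. So $|q|\ge3/4$ on an arc of normalized measure $1/(4\pi r)$ around a maximizer of $|q|$.

Consider the quadratic form $\psi\mapsto\int_{\rm arc}|\psi|^2$ on real polynomials of degree less than $n$. Its eigenvalues lie in $[0,1]$ and sum to $n/(4\pi r)$. At least $n/(8\pi r)$ of them are therefore at least $1/(8\pi r)$. On the span of the corresponding eigenvectors,
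$$\|q^J\psi\|\ge(3/4)^J\|\psi\|/\sqrt{8\pi r}.\tag{12}$$
Let $\Psi$ be the span of those eigenvectors of the form $\psi\mapsto\|q^J\psi\|^2$ that satisfy (12). Then (12) holds throughout $\Psi$, and $\dim\Psi\ge n/(8\pi r)$ by the Courant–Fischer theorem.

Take the rows of $F$ to be an orthonormal basis of $\{q^J\psi:\psi\in\Psi\}$. For $K$ large enough, these polynomials have degree at most $T/13+T/2\le T-3$. Their number satisfies $m\ge\gamma T$ with $\gamma=1/(2100\,r^2\log(2\kappa))$.

Let $\psi$ be $z^s$ times an element of $\Psi$, scaled so that $\|q^J\psi\|=1$. Hölder's inequality on the circle and (12) give, for $0\le j\le J$,
$$\|q^j\psi\|\le\|\psi\|^{1-j/J}\|q^J\psi\|^{j/J}\le\sqrt{8\pi r}\,(4/3)^{J-j}.$$
Iterating Lemma 5(a),
$$(q^J\psi)[x]=q(A)^J\psi[x]+\sum_{j=0}^{J-1}q(A)^{J-1-j}\zeta(q^j\psi).$$

Since $\|q\|\le1$, we have $\sum_u\|H_u\|\le r^{3/2}B$. Induction on (1) gives $N(x_t)\le\kappa^t(1+\|x_0\|)$. As $\deg\psi\le n+2$,
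$$N(\psi[x])\le\|\psi\|(2\kappa)^{n+2}(1+\|x_0\|)\le4\kappa^2e^{J/10}(1+\|x_0\|)\|\psi\|.$$
Combining these bounds with $\|q(A)\|\le1/2$,
$$N\big((q^J\psi)[x]\big)\le\sqrt{8\pi r}\,\Big(4\kappa^2(1+\|x_0\|)\,e^{J/10}(2/3)^J+4r^{3/2}B\Big).$$
The condition on $T$ makes the first term in parentheses at most $1$, so the right side is at most $26r^2B$. By Lemma 5(b), $\hat V(F)\le(78r^2B)^2$ except with probability $4de^{-m/2}\le\delta/2$. Theorem 1 at level $\delta/2$ now gives (7). $\square$

### Proof for Theorem 4

*Proof.* Take $T$ regression pairs $(f_t,\beta'f_t)$, $t=0,\dots,T-1$, and rescale them so that the smallest eigenvalue of $\Sigma$ is $T$.

Define a system of dimension $d=pT+1$. It has register blocks $R(0),\dots,R(T-1)\in\mathbb R^p$ and one output node $y$, which evolve by
$$R_t(u)=R_{t-1}(u+1)+\text{noise},\qquad y_t=\beta'R_{t-1}(0)+\text{noise},$$
with the convention $R(T)=0$. The rows of its transition matrix have disjoint supports and norm at most one. The matrix is therefore in $\mathcal A(k,1)$, and it is nilpotent.

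Set $y_0=0$, and draw the initial blocks independently as $R_0(u)\sim N(0,\Sigma-uI)$. For $t<T$, the vector $R_t(0)$ is $R_0(t)$ plus $t$ noise vectors, and different values of $t$ use different noise vectors. So $R_0(0),\dots,R_{T-1}(0)$ are independent $N(0,\Sigma)$.

We can now simulate the trajectory without knowing $\beta$. Set $R_t(0)=f_t$ for $t<T$. Draw all other register values from their conditional Gaussian law, which does not involve $\beta$. Set $y_{t+1}$ equal to $\beta'f_t$ plus fresh standard Gaussian noise.

By Markov's inequality, $\|x_0\|^2\le10pT^2\,\mathrm{cond}(\Sigma)$ with probability at least $0.9$. On this event, some $T=\mathrm{poly}(k,\log p,\log\mathrm{cond}(\Sigma))$ with $T\ge k$ meets the requirement of the assumed algorithm at $\varepsilon=1/(5\sqrt k)$. With probability at least $0.8$ overall, the estimated row of node $y$ is then within $\varepsilon$ of $\beta$ in every entry. Thresholding at $\varepsilon$ reveals the support of $\beta$. Solving the noiseless equations on this support recovers $\beta$ almost surely. $\square$
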